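\documentclass[12pt,reqno]{amsproc}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title[Dependence on the singular parameter]{Dependence on the singular parameter for
Hamilton-Jacobi equations with periodic fast variables: the exponents $1$, $2/3$ and $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
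We study how the solution $u^\eps$ of a singularly perturbed first-order Hamilton-Jacobi
equation depends on $\eps$. For $C^2$ Tonelli Hamiltonians, periodic in the fast variable and
with bounds uniform in the slow one, we prove that
$|u^\eps-u^\eta|\le C(\eps^\alpha-\eta^\alpha)$ with $\alpha=1/2$ whenever
$\eta\le\eps\le t\le T$. If the Hamiltonian is the sum of a slow and a fast part, the exponent
improves to $1$ for one fast variable and to $2/3$ for two. The exponent $2/3$ is optimal among
estimates that are uniform for coefficients bounded in $C^2$. With three or more fast variables,
a single $C^2$ Hamiltonian, built on snowflake curves, rules out every $\alpha>1/2$, although its
solutions converge at the rate $\eps$; in these dimensions Lipschitz dependence on $\eps$ can
fail even for $C^\infty$ data. The same three exponents give the optimal decay, in the same
sense, of the time derivative of solutions of Tonelli equations on the torus, normalized to have
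critical value zero.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Error estimates for singular perturbation problems compare the perturbed solution with its limit.
They say little about how the solution reacts to a small relative change of the parameter, and
this is the subject of the present paper. We consider the control system
\[
\dot x(t)=v(t),\qquad \dot y(t)=\frac1\eps\,w(t),\qquad (x,y)\in\R^{d_1}\times\T^{d_2},
\]
where $\T^d=\R^d/\Z^d$, with running cost $L(x,y,v,w)$ and initial cost $u_0$. Its value function
solves
\begin{equation}\label{HJ}
\begin{cases}
\partial_tu^\eps+H\Big(x,y,\partial_xu^\eps,\dfrac1\eps\partial_yu^\eps\Big)=0,
& (t,x,y)\in(0,\infty)\times\R^{d_1}\times\T^{d_2},\\[4pt]
u^\eps(0,x,y)=u_0(x,y), & (x,y)\in\R^{d_1}\times\T^{d_2}.
\end{cases}
\end{equation}
Cannarsa and Mendico \cite{CM} proposed to derive the rate of convergence of $u^\eps$ from a
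stronger property, namely Lipschitz continuity in $\eps$. This leads us to ask for the largest
exponent $\alpha$ such that
\begin{equation}\label{stab}
\|u^\eps(t,\cdot,\cdot)-u^\eta(t,\cdot,\cdot)\|_\infty\le C\,t^{1-\alpha}(\eps^\alpha-\eta^\alpha),
\qquad 0<\eta\le\eps\le t\le T.
\end{equation}
Inequality \eqref{stab} is a bound of order $\eps^{\alpha-1}$ on the sensitivity
$\partial_\eps u^\eps$. It implies convergence at the rate $\eps^\alpha$, and also that the path
$\eps\mapsto u^\eps(t,\cdot,\cdot)$ has finite length, which no rate of convergence can guarantee.

For $C^2$ Tonelli Hamiltonians and Lipschitz data (Assumption~\ref{ass}) we obtain the following
exponents.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccl}
\hline
Hamiltonian & $d_2$ & $\alpha$ & optimality\\ \hline
$H(x,y,p,q)$ & any & $1/2$ & for a single $H$, if $d_2\ge3$\\
$H_0(x,p)+G(y,q)$ & $1$ & $1$ & for a single $H$\\
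$H_0(x,p)+G(y,q)$ & $2$ & $2/3$ & for a $C^2$-bounded family\\
$H_0(x,p)+G(y,q)$ & $\ge3$ & $1/2$ & for a single $H$\\ \hline
\end{tabular}
\end{center}
In the last three rows $u^\eps$ converges at the rate $\eps$, whatever the dimension. So stability
and convergence obey different laws, and only the former sees the number of fast variables. The
examples have $u_0=0$ and the form
\begin{equation}\label{magnetic}
H=\tfrac12|p|^2+G(y,q),\qquad G(y,q)=\tfrac12|q+\bb(y)|^2-V(y).
\end{equation}
For $d_2\ge3$ we also find $\bb,V\in C^\infty$ for which \eqref{stab} fails with $\alpha=1$. After
the addition of a constant, the Hamiltonians \eqref{magnetic} satisfy
\cite[Assumption~2.1]{CM}. Hence the Lipschitz estimate in \cite[Theorem~2.2(ii)]{CM} does not hold
as stated. That paper allows non-periodic data on $\R^{d_2}$; we assume periodicity because,
without some such condition, $u^\eps$ need not converge at all (Remark~\ref{necessity}).

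The convergence theory for \eqref{HJ} is due to Alvarez and Bardi \cite{AB}. Rates have been
studied mostly for the related problem of periodic homogenization. Capuzzo-Dolcetta and Ishii
\cite{CDI} proved the rate $\eps^{1/3}$. For convex Hamiltonians, Tran and Yu \cite{TY} obtained
$\eps$ in the absence of a slow variable, and Han and Jang \cite{HJ} obtained $\sqrt\eps$ in its
presence. Second-order singular perturbations in unbounded spaces are treated in \cite{GM}. All
these estimates compare $u^\eps$ with its limit, and we know of no study of \eqref{stab} other
than \cite{CM}. Our proof in the fully nonlinear case cuts a minimizer into pieces of duration
about $\sqrt\eps$, as in \cite{HJ}. However, it uses no effective problem: each piece is tested by
deleting it and by running through it twice.

In the separated case the question is tied to the large time behavior of
$\partial_sU+G(y,\partial_yU)=0$. The energy of a long minimizer approaches the critical value $c$.
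This fact, which rests on a theorem of Carneiro \cite{Car}, is the key to Fathi's convergence
theorem \cite{F98}; its PDE counterpart $\partial_sU\to-c$ appears in \cite{BS}. A quantitative
version, of order $s^{-1/4}$, is proved in \cite[Theorem~2.7]{CGMT} for a regularization of more
general, degenerate viscous, equations. In the first-order case the bound $s^{-1/2}$ follows from
the familiar device of rescaling time along minimizers (see \cite{DS}), and we do not regard it as
new. We show that its exponent is optimal in dimension at least three, and that it improves to
$2/3$ in dimension two.

The examples build on two known ideas. A periodic orbit in the Aubry set forces oscillations of size
$1/s$ in the Lax-Oleinik semigroup, as shown on an example by Wang and Yan \cite{WY} and for
hyperbolic orbits by Chen and Zhu \cite{CZ}. To amplify the effect we need very long periodic
orbits without cheap shortcuts. We get them from curves of fractal dimension close to two, in the
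spirit of Whitney's counterexample to Sard's theorem \cite{Wh}, whose relevance to Aubry sets is
known from \cite{Ma,FFR}.

\subsection*{Organization of the paper}
Section~\ref{sec:known} fixes the assumptions and recalls the classical facts we use. The
stability estimates are proved in Section~\ref{sec:stab}, first for separated Hamiltonians and then
for fully nonlinear ones. Section~\ref{sec:opt} contains the examples, and Section~\ref{sec:app}
the application to large time behavior. Appendix~\ref{app} collects a priori bounds on minimizers
and the construction of the snowflake curves.

\section{Singular perturbation problems}

\subsection{Setting and known results}\label{sec:known}

\begin{assumption}\label{ass}
\begin{itemize}
\item[($i$)] $u_0:\R^{d_1}\times\T^{d_2}\to\R$ is bounded and Lipschitz.
\item[($ii$)] $H(x,y,p,q)=\sup_{v,w}\{p\cdot v+q\cdot w-L(x,y,v,w)\}$, where $L$ is of class $C^2$.
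For each $R>0$ there is $A_R\ge1$ such that $L\ge R|(v,w)|-A_R$ everywhere and
\[
|L|+|\nabla L|+|\nabla^2L|\le A_R,\qquad \partial^2_{(v,w)}L\ge A_R^{-1}\,\mathrm{Id}
\qquad\text{on }\{|(v,w)|\le R\}.
\]
\end{itemize}
\end{assumption}

A constant is called \emph{structural} if it depends only on the dimensions and on the numbers
$A_R$. The viscosity solution of \eqref{HJ} is
\begin{equation}\label{value}
u^\eps(t,x,y)=\min_{(x(t),y(t))=(x,y)}\Big\{u_0(x(0),y(0))
+\int_0^tL(x(t'),y(t'),\dot x(t'),\eps\dot y(t'))\,dt'\Big\}.
\end{equation}
Minimizers exist, are of class $C^2$, solve the Euler-Lagrange equations and have constant energy
\cite{CS,Fbook}. We describe them in the fast time, setting
\[
s=t/\eps,\qquad \xi(\tau)=x(\eps\tau)/\eps,\qquad \gamma(\tau)=y(\eps\tau),\qquad \tau\in[0,s].
\]
Then $(\xi,\gamma)$ minimizes the action $\int_0^sL(\eps\xi,\gamma,\dot\xi,\dot\gamma)\,d\tau$ among
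curves with the same endpoints. With $p=\partial_vL$ and $q=\partial_wL$ evaluated along the curve,
\begin{equation}\label{EL}
\dot p=\eps\,\partial_xL,\qquad \dot q=\partial_yL,\qquad
p\cdot\dot\xi+q\cdot\dot\gamma-L\equiv E.
\end{equation}
For $s\ge1$ the velocities, the momenta and the energy $E$ are bounded in terms of $\Lip(u_0)$ and
structural constants (Lemma~\ref{apriori}).

We say that $H$ is \emph{separated} if $H=H_0(x,p)+G(y,q)$, where the Lagrangians $L_0(x,v)$ of
$H_0$ and $\ell(y,w)$ of $G$ each satisfy the conditions in Assumption~\ref{ass}($ii$). Let
$h_s(y,y')$ be the least $\ell$-action of a curve joining $y$ to $y'$ in time $s$. The critical
value $c$ of $G$ is characterized by
\begin{equation}\label{crit}
|h_s(y,y')+cs|\le C\qquad\text{for all } s\ge1,\ y,y'\in\T^{d_2},
\end{equation}
see \cite{Fbook}. The constant is structural. Indeed, $\max h_s$ is subadditive in $s$ and
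$\min h_s$ is superadditive, so $\min h_s\le-cs\le\max h_s$. Moreover $\max h_s-\min h_s\le C$, as
one sees by modifying a minimizer on its first and last unit intervals. Inserting \eqref{crit} in
\eqref{value}, we find in the separated case
\begin{equation}\label{linear}
|u^\eps(t,x,y)-\overline u(t,x)|\le C\eps\qquad\text{for }\eps\le t,
\end{equation}
where $\partial_t\overline u+H_0(x,\partial_x\overline u)+c=0$ and
$\overline u(0,\cdot)=\min_yu_0(\cdot,y)$.

\subsection{Stability in the singular parameter}\label{sec:stab}

The dependence on $\eps$ is controlled by the fast part of the Maupertuis action of a minimizer,
\[
I=\int_0^sq\cdot\dot\gamma\,d\tau .
\]
The obvious bound is $|I|\le Cs$, so the whole problem is to detect cancellations in this integral.

\begin{lemma}\label{reduction}
Let Assumption~\ref{ass} hold and fix $t>0$ and $\alpha\in(0,1]$. Suppose that
$|I|\le C_0s^{1-\alpha}$ for all minimizers of \eqref{value} and all $\eps\le t$. Then
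\[
\|u^\eps(t,\cdot,\cdot)-u^\eta(t,\cdot,\cdot)\|_\infty
\le\frac{C_0}{\alpha}\,t^{1-\alpha}(\eps^\alpha-\eta^\alpha),\qquad 0<\eta\le\eps\le t.
\]
\end{lemma}

\begin{proof}
Let $\sigma,\sigma'\in[\eta,\eps]$ with $|\sigma'-\sigma|\le\eta$. We use a minimizer for
$u^\sigma(t,x,y)$ as a competitor for $u^{\sigma'}(t,x,y)$. Taylor's formula in $w$ gives
\[
u^{\sigma'}-u^\sigma\le(\sigma'-\sigma)I+Ct\Big(\frac{\sigma'}\sigma-1\Big)^2
\le C_0\Big(\frac t\sigma\Big)^{1-\alpha}|\sigma'-\sigma|+\frac{Ct}{\eta^2}|\sigma'-\sigma|^2 .
\]
The same holds with $\sigma$ and $\sigma'$ exchanged. Now sum over a partition of $[\eta,\eps]$ and
let its mesh tend to zero.
\end{proof}

\subsubsection{Separated case}

Set
\[
\alpha_1=1,\qquad\alpha_2=\tfrac23,\qquad\alpha_d=\tfrac12\quad\text{for }d\ge3.
\]

\begin{theorem}\label{sep}
Let Assumption~\ref{ass} hold, let $H=H_0+G$ be separated, and let $\alpha=\alpha_{d_2}$. There is
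a constant $C$, depending only on the structural constants of $\ell$, with the following
properties.
\begin{itemize}
\item[($i$)] If $s\ge1$ and $\gamma:[0,s]\to\T^{d_2}$ minimizes the $\ell$-action with fixed
endpoints, then its energy satisfies $|E-c|\le Cs^{-\alpha}$.
\item[($ii$)] For $0<\eta\le\eps\le t$ we have
$\|u^\eps(t,\cdot,\cdot)-u^\eta(t,\cdot,\cdot)\|_\infty\le Ct^{1-\alpha}(\eps^\alpha-\eta^\alpha)$.
\end{itemize}
If $G(y,-q)=G(y,q)$, both statements hold with $\alpha=1$ in every dimension.
\end{theorem}

\begin{proof}
In this proof $\A$ denotes the $\ell$-action, $\mathsf e=\partial_w\ell\cdot w-\ell$ is the energy
function of $\ell$, and $E=\mathsf e(\gamma,\dot\gamma)$. The fast component $\gamma$ of a minimizer
of \eqref{value} minimizes $\A$ with fixed endpoints. By \eqref{crit},
\begin{equation}\label{IE}
I=\A(\gamma)+Es=(E-c)s+O(1).
\end{equation}
So ($ii$) follows from ($i$) and Lemma~\ref{reduction}. By Lemma~\ref{apriori}, $\dot\gamma$,
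$\ddot\gamma$, $q$ and $E$ are bounded. In proving ($i$) we may therefore assume that $s$ exceeds any
given structural constant. Put
\[
M=1+\int_0^s|\dot\gamma|^2d\tau\le Cs .
\]

\emph{Step 1: rescaling time.} Let $\beta$ be a curve whose speed is bounded by a structural
constant. For $|\mu|\le1/2$ let $\beta_\mu(\tau)=\beta(\tau/(1+\mu))$. Expanding
$(1+\mu)\ell(y,w/(1+\mu))$ in $\mu$, we get
\begin{equation}\label{rescale}
\A(\beta_\mu)\le\A(\beta)-\mu\int\mathsf e(\beta,\dot\beta)\,d\tau+C\mu^2\int|\dot\beta|^2d\tau .
\end{equation}
For $\beta=\gamma$, this and \eqref{crit} give $\mu(E-c)s\le C+C\mu^2M$. The choice
$\mu=\pm\frac12M^{-1/2}$ yields
\begin{equation}\label{half}
|E-c|\le C\sqrt M/s,
\end{equation}
which settles the case $d_2\ge3$.

If $G$ is even in $q$, then $\partial_w\ell(y,0)=0$. Also $\ell(y,0)\ge-c$, by \eqref{crit} applied
to constant curves. Hence $\ell(\gamma,\dot\gamma)+c\ge|\dot\gamma|^2/C$. By \eqref{crit} we get
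$M\le C$, and \eqref{half} gives the last assertion of the theorem.

\emph{Step 2: deleting and repeating a loop.} We call $[a,b]\subset[1,s]$ an \emph{$r$-loop}, where
$r\le1$, if $k=b-a\in[1,s/4]$ and $\gamma(b)=\gamma(a)+\delta$ in $\T^{d_2}$ for some
$\delta\in\R^{d_2}$ with $|\delta|\le r$. Set
\[
\Lambda=\int_a^b\ell(\gamma,\dot\gamma)\,d\tau-q(a)\cdot\delta .
\]
There are two ways to modify $\gamma$ without moving its endpoints.
\begin{itemize}
\item To \emph{delete} the loop, add $(\tau-a+1)\delta$ to $\gamma(\tau)$ on $[a-1,a]$ and skip
$[a,b]$.
\item To \emph{repeat} the loop, insert at time $b$ a second copy of $\gamma|_{[a,b]}$, in which
$(a+1-\tau)\delta$ is added to $\gamma(\tau)$ on $[a,a+1]$.
\end{itemize}
Since $\dot q=\partial_y\ell$, the first variations of the action on the two unit intervals are
$q(a)\cdot\delta$ and $-q(a)\cdot\delta$. Thus the new curves $\beta^-$ and $\beta^+$ have durations
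$s\mp k$ and satisfy
\begin{equation}\label{surgery}
\A(\beta^\mp)=\A(\gamma)\mp\Lambda+O(r^2).
\end{equation}
Moreover $\int\mathsf e(\beta^\mp,\dot\beta^\mp)=E(s\mp k)+O(r)$ and $\int|\dot\beta^\mp|^2\le CM$.
We restore the duration $s$ by taking $\mu=\pm k/(s\mp k)$ in \eqref{rescale}. The resulting curves
have action at least $\A(\gamma)$. Using $|\mu|r\le r^2+\mu^2M$, we conclude that
\begin{equation}\label{loop}
|\Lambda+Ek|\le C\Big(r^2+\frac{Mk^2}{s^2}\Big).
\end{equation}
When $\gamma(a)=\gamma(b)$ no correction on unit intervals is needed. In that case \eqref{loop} holds
with $r=0$ for every $[a,b]\subset[0,s]$ of length at most $s/4$.

\emph{Step 3: $d_2=1$.} By strict convexity, the level $\{\mathsf e=E\}$ has at most two points
above each $y\in\T$. Hence $\int|\dot\gamma|\le2$ over any interval on which $(\gamma,\dot\gamma)$ is
injective. If this orbit is stationary, injective, or periodic with least period greater than
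$s/4$, then $\gamma$ has length at most $8$ and $|I|\le C$.

Otherwise the orbit has least period $k\le s/4$, and $M\le Cs/k$. By \eqref{loop} with $r=0$,
\[
\Big|\int_0^kq\,\dot\gamma\,d\tau\Big|=|\Lambda+Ek|\le Ck/s .
\]
There are at most $s/k$ full periods, and the remaining piece has length at most $2$. So again
$|I|\le C$, and \eqref{IE} gives $|E-c|\le C/s$.

\emph{Step 4: $d_2=2$.} By \eqref{half} we may assume $M\ge s^{2/3}$. Let
$m=\lceil s^{1/3}\rceil$ and $r=2/m$, divide $\T^2$ into $m^2$ closed squares of side $1/m$, and let
$\nu$ be the measure $|\dot\gamma|^2d\tau$ on $[0,s]$. We claim that, for each square $Q$ and each
interval $J\subset[0,s]$ of length at most one,
\begin{equation}\label{square}
\nu\big(J\cap\gamma^{-1}(Q)\big)\le C/m .
\end{equation}
Lift $\gamma$ to $\R^2$. During $J$ it meets a bounded number of lifts of $Q$. Let
$\prod_{i=1}^2[z_i,z_i+1/m]$ be one of them and put $\varphi_i(z)=\min\{(z-z_i)^+,1/m\}$. Then
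\[
\int_J\dot\gamma_i^2\,\mathbf 1_{\{z_i\le\gamma_i\le z_i+1/m\}}\,d\tau
=\int_J\dot\gamma_i\,\frac{d}{d\tau}\varphi_i(\gamma_i)\,d\tau\le\frac Cm ,
\]
by an integration by parts, because $\dot\gamma$ and $\ddot\gamma$ are bounded. Summing over $i$ and
over the lifts gives \eqref{square}.

Let $K=C_1ms/M$, with a structural constant $C_1\ge1$ to be fixed. For large $s$ we have
$1\le K\le s/4$. Let $\mathcal R$ be the compact set of left endpoints of the $r$-loops of length at
most $K$. Two times in $[1,s]\setminus\mathcal R$ at which $\gamma$ lies in the same square differ by
less than $1$ or by more than $K$. Hence, for each square $Q$, the set
$\gamma^{-1}(Q)\cap([1,s]\setminus\mathcal R)$ is covered by at most $2s/K$ intervals of length at most
one. By \eqref{square},
\[
\nu([1,s]\setminus\mathcal R)\le m^2\cdot\frac{2s}K\cdot\frac Cm=\frac{2C}{C_1}M\le\frac M4
\]
if $C_1$ is large. Since $\nu([1,s])\ge M-C$, we get $\nu(\mathcal R)\ge M/2$ for large $s$. So the
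Lebesgue measure of $\mathcal R$ is at least $M/C$.

Set $a_1=\min\mathcal R$. Given $a_j$, choose an $r$-loop $[a_j,b_j]$ of length $k_j\le K$, and let
$a_{j+1}=\min(\mathcal R\cap[b_j+1,\infty))$ as long as this set is nonempty. The intervals
$[a_j,b_j+1]$ cover $\mathcal R$, so
\[
\Sigma:=\sum_jk_j\ge M/C .
\]
There are at most $\Sigma$ loops, and the intervals $[a_j-1,b_j]$ have disjoint interiors. We can
therefore delete all the loops at once, or repeat all of them at once. The resulting curves have
durations $s\mp\Sigma\ge1$, so \eqref{surgery} and \eqref{crit} give
\[
\Big|\sum_j\Lambda_j+c\,\Sigma\Big|\le C(1+r^2\Sigma).
\]
On the other hand, summing \eqref{loop},
\[
\Big|\sum_j\Lambda_j+E\,\Sigma\Big|\le C\Big(r^2+\frac{MK}{s^2}\Big)\Sigma .
\]
Subtracting and dividing by $\Sigma$, we obtain
\[
|E-c|\le C\Big(\frac1M+\frac1{m^2}+\frac ms\Big)\le Cs^{-2/3}.\qedhere
\]
\end{proof}

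\subsubsection{Fully nonlinear case}

When the two variables are coupled, the fast motion has no conserved energy of its own, and neither
\eqref{crit} nor \eqref{IE} is available. We estimate $I$ piece by piece instead.

\begin{theorem}\label{full}
Let Assumption~\ref{ass} hold and let $T>0$. There is a constant $C$, depending only on $T$,
$\Lip(u_0)$ and the structural constants, such that
\[
\|u^\eps(t,\cdot,\cdot)-u^\eta(t,\cdot,\cdot)\|_\infty\le C\sqrt t\,(\sqrt\eps-\sqrt\eta),
\qquad0<\eta\le\eps\le t\le T .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{reduction} we must show that $|I|\le C\sqrt s$, and we may assume $s\ge100$. Note that
$\eps\le T/s$. Divide $[0,s]$ into $\lceil\sqrt s\rceil$ intervals of equal length
$k\in[1,\sqrt s]$. It suffices to prove that each such interval $[a,b]$ satisfies
\begin{equation}\label{piece}
\Big|\int_a^bq\cdot\dot\gamma\,d\tau\Big|\le C .
\end{equation}
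We will only use the a priori bounds and minimality with fixed endpoints. Reversing time replaces
$L$ by $L(x,y,-v,-w)$ and leaves $q\cdot\dot\gamma$ unchanged, so we may assume that $S=s-b\ge s/4$.
We write $\A(a,b)$ for the action of $(\xi,\gamma)$ on $[a,b]$.

We first deform the final part of the minimizer. Let $\Delta\in\R^{d_1}$ and $\sigma\in\R$ satisfy
$|\Delta|\le C\sqrt s$ and $|\sigma|\le\sqrt s+1$. Put $\mu=\sigma/S$, so that $|\mu|\le1/2$. Let
$\Gamma_{\Delta,\sigma}$ be the curve whose position at time $(1+\mu)\tau$ is
\[
\big(\xi(b+\tau)+(1-\tau/S)\Delta,\ \gamma(b+\tau)\big),\qquad0\le\tau\le S .
\]
It joins $(\xi(b)+\Delta,\gamma(b))$ to $(\xi(s),\gamma(s))$ in time $S+\sigma$. Its action is
\[
\int_0^S(1+\mu)\,L\Big(\eps\xi+\eps(1-\tau/S)\Delta,\ \gamma,\
\frac{\dot\xi-\Delta/S}{1+\mu},\ \frac{\dot\gamma}{1+\mu}\Big)d\tau ,
\]
where $\xi$ and $\gamma$ are evaluated at $b+\tau$. The quantities $\mu$, $\Delta/S$ and $\eps\Delta$
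are $O(s^{-1/2})$, so the second-order Taylor remainder integrates to $O(1)$. By \eqref{EL}, the
first-order terms are $-\mu E+\frac{d}{d\tau}[(1-\tau/S)\,p(b+\tau)]\cdot\Delta$. Hence the action
of $\Gamma_{\Delta,\sigma}$ equals
\begin{equation}\label{tail}
\A(b,s)-p(b)\cdot\Delta-E\sigma+O(1).
\end{equation}

Now let $\Delta_0=\xi(b)-\xi(a)$. Since the torus has finite diameter, any two values of the fast
variable can be joined in unit time, with $\xi$ frozen, at a cost $O(1)$. We use this to build two
competitors of duration $s$ with the same endpoints as $(\xi,\gamma)$.

The first one follows the minimizer up to time $a$, moves in unit time to $(\xi(a),\gamma(b))$, and
ends with $\Gamma_{-\Delta_0,\,k-1}$. Minimality and \eqref{tail} give
\[
\A(a,b)-p(b)\cdot\Delta_0+Ek\le C .
\]
The second one follows the minimizer up to time $b$, moves in unit time to $(\xi(b),\gamma(a))$, runs
along $(\xi+\Delta_0,\gamma)|_{[a,b]}$, and ends with $\Gamma_{\Delta_0,\,-k-1}$. The translated piece
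has action $\A(a,b)+O(\eps k^2)$, and $\eps k^2\le T$. So minimality gives
\[
\A(a,b)-p(b)\cdot\Delta_0+Ek\ge-C .
\]
Finally, by \eqref{EL},
\[
\A(a,b)-p(b)\cdot\Delta_0+Ek=\int_a^bq\cdot\dot\gamma\,d\tau+\int_a^b(p-p(b))\cdot\dot\xi\,d\tau ,
\]
and the last integral is $O(\eps k^2)$ because $|\dot p|\le C\eps$. This proves \eqref{piece}.
\end{proof}

Summing over partitions of $(0,t]$, or letting $\eta\downarrow0$, we obtain the following.

\begin{corollary}
Under Assumption~\ref{ass}, for $t\in(0,T]$ the path $\eps\in(0,t]\mapsto u^\eps(t,\cdot,\cdot)$ has
length at most $Ct$ in the uniform norm. Its limit $\overline u$ at $\eps=0$ satisfies
$|u^\eps-\overline u|\le C\sqrt{t\eps}$.
\end{corollary}

\begin{remark}\label{necessity}
Neither periodicity nor the Tonelli condition can simply be dropped, even for $d_2=1$.
\begin{itemize}
\item[($i$)] Let $y\in\R$, $H=\frac12|p|^2+\frac12(q-1)^2$ and $u_0(y)=\sin\log\max\{1,|y|\}$. These
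data satisfy \cite[Assumption~2.1]{CM}. The Hopf-Lax formula gives
\[
u^\eps(1,x,0)+\tfrac32=\min_{Y\in\R}\big\{1+u_0(Y/\eps)+\tfrac12(1-Y)^2\big\}.
\]
For $\eps\le1/2$, the right-hand side is $0$ if $\sin\log(1/\eps)=-1$, and is at least $1/8$ if
$\sin\log(1/\eps)=1$. So $u^\eps$ has no limit.
\item[($ii$)] Let $y\in\T$, $u_0(y)=\dist(y,\Z)$ and $H=|q+1|-1$, the Hamiltonian of a
counterexample to large time convergence in \cite{BS}. Then
$u^\eps(1,x,0)=\min_{|w|\le1}\{u_0(w/\eps)+1-w\}$. For integers $n\ge1$ this equals $0$ when
$1/\eps=n$, and $\eps/2$ when $1/\eps=n+\frac12$. The path $\eps\mapsto u^\eps$ thus has infinite
length, and \eqref{stab} fails for every $\alpha>0$. In particular, there is no such estimate for
general Bellman or Isaacs equations with compact control sets.
\end{itemize}
\end{remark}

\section{Optimality of the exponents}\label{sec:opt}

In this section $d=d_2$, $u_0=0$, and $H$ has the form \eqref{magnetic}, that is,
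\[
\ell(y,w)=\tfrac12|w|^2-\bb(y)\cdot w+V(y).
\]
Then $u^\eps(t,x,y)=\eps U(t/\eps,y)$, where $U(s,y)=\min_{y'}h_s(y',y)$. We shall find times
$s<s'\le2s$, a point $y$ and a large number $Q$ such that
\begin{equation}\label{goal}
U(s,y)\le0,\qquad U(s',y)\ge Q\,\frac{s'-s}{s}.
\end{equation}
For $\eps=1/s$ and $\eta=1/s'$, this gives
\begin{equation}\label{quotient}
u^\eta(1,x,y)-u^\eps(1,x,y)\ge Q\,(\eps-\eta),
\end{equation}
whereas \eqref{stab} would force $Q=O(s^{1-\alpha})$. All our Lagrangians can be written as
\begin{equation}\label{form}
\ell(y,w)=\tfrac12|w-X(y)|^2+W(y)-\nabla g(y)\cdot w,\qquad W\ge0,\quad g\ge0,
\end{equation}
which corresponds to $\bb=X+\nabla g$ and $V=\frac12|X|^2+W$. Consequently,
\begin{equation}\label{Uformula}
U(s,y)+g(y)=\min_{\gamma(s)=y}\Big\{g(\gamma(0))
+\int_0^s\Big(\tfrac12|\dot\gamma-X(\gamma)|^2+W(\gamma)\Big)d\tau\Big\}.
\end{equation}
The field $X$ will have a closed orbit on which $W=0$. In particular $c=0$.

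For instance, let $d=1$, $X=1$, $W=0$ and $g=\sin^2\pi y$. Then $U(n,0)=0$ and
$U(n+\frac12,0)\ge1/(Cn)$ for integers $n\ge1$, so \eqref{goal} holds with $Q$ bounded away from
zero. Hence $\alpha_1=1$ cannot be improved.

\subsection{The cost of a change of phase}

Suppose that a curve must follow a closed orbit of period $K$, but has half a period of extra time.
It can slow down, or it can jump between different strands of the orbit. The next lemma bounds the
cost of any combination of the two.

Write $y=(\theta,z)\in\T\times\T^{d-1}$, and denote distances on tori by $|\cdot|$. Let $K\ge2$ be an
even integer and put $\|a\|=\dist(a,K\Z)$. Let $\zeta:\R/K\Z\to\T^{d-1}$ be a smooth curve such that
\begin{equation}\label{separation}
|\zeta(\theta+i)-\zeta(\theta)|^2\ge\lambda\|i\|\qquad\text{for all }\theta\in\R,\ i\in\Z,
\end{equation}
for some $\lambda>0$. We set $y_*=(0,\zeta(0))$ and
$\varrho(\theta,z)=\min_{i\in\Z}|z-\zeta(\theta+i)|$.

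\begin{lemma}\label{phase}
Let $A\ge1$ and $\omega\in(0,1]$. Suppose that $|\zeta'|\le A$, and that $Z:\T^d\to\R^{d-1}$ is
continuous, $A$-Lipschitz in $z$, and satisfies $Z(\theta,\zeta(\theta))=\zeta'(\theta)$ for all
$\theta\in\R$. Let $s=NK+K/2$ for an integer $N\ge1$. Then every absolutely continuous curve
$\gamma:[0,s]\to\T^d$ with $\gamma(s)=y_*$ satisfies
\[
\J:=|\gamma(0)-y_*|^2+\int_0^s\Big(|\dot\gamma-(1,Z(\gamma))|^2+\omega\varrho(\gamma)^2\Big)d\tau
\ge\frac1C\min\Big\{\frac KN,\ \omega\lambda K\Big\},
\]
where $C$ depends only on $A$.
\end{lemma}

\begin{proof}
Write $\gamma=(\theta,z)$ and lift $\theta$ to $\R$ with $\theta(s)=0$. For each $\tau$ choose
$i(\tau)\in\Z/K\Z$ such that $\varrho(\gamma(\tau))=|z(\tau)-\zeta(\theta(\tau)+i(\tau))|$. By
\eqref{separation}, $i(s)=0$. The triangle inequality and \eqref{separation} give, for all $i\in\Z$,
\begin{equation}\label{index}
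\lambda\|i(\tau)-i\|\le4\,|z(\tau)-\zeta(\theta(\tau)+i)|^2 .
\end{equation}

Divide $[0,s]$ into unit intervals. Let $J$ be one of them, and let $\J_J$ be its contribution to the
integral in $\J$. There is $\tau_0\in J$ with $\varrho(\gamma(\tau_0))^2\le\J_J/\omega$. By the
assumptions on $Z$ and $\zeta'$, the function $\phi(\tau)=|z(\tau)-\zeta(\theta(\tau)+i(\tau_0))|$
satisfies
\[
|\dot\phi|\le|\dot z-Z(\gamma)|+A\phi+A|\dot\theta-1|\qquad\text{a.e.}
\]
Gronwall's inequality yields $\phi^2\le C\J_J/\omega$ on $J$. By \eqref{index},
$\|i(\tau)-i(\tau_0)\|\le C\J_J/(\omega\lambda)$ for all $\tau\in J$. Applying this at the endpoints
of each interval and summing, we get $\|i(0)\|\le C\J/(\omega\lambda)$.

Let $n$ be an integer nearest to $\theta(0)$. Then
\[
|z(0)-\zeta(\theta(0)-n)|\le|z(0)-\zeta(0)|+A|\theta(0)-n|\le C\sqrt\J .
\]
So $\|i(0)+n\|\le C\J/\lambda$ by \eqref{index}, and therefore $\|n\|\le C\J/(\omega\lambda)$. On the
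other hand, $|s+\theta(0)|\le\int_0^s|\dot\theta-1|\,d\tau\le\sqrt{s\J}$. Hence
\[
\frac K2=\|s\|\le\sqrt{s\J}+\frac12+\frac{C\J}{\omega\lambda}.
\]
Since $K\ge2$ and $s\le2NK$, the lemma follows.
\end{proof}

\subsection{Two fast variables}

\begin{theorem}\label{two}
Let $d_2=2$. There are smooth coefficients $\bb_K,V_K$, indexed by the even integers $K\ge2$ and
bounded in $C^2(\T^2)$, for which \eqref{goal} and \eqref{quotient} hold with $s=K^3$ and
$Q=s^{1/3}/C$, where $C$ is independent of $K$. Hence Theorem~\ref{sep}, with a structural constant,
is false for every $\alpha>2/3$.
\end{theorem}

\begin{proof}
In \eqref{form} take
\[
X=(1,1/K),\qquad W=K^{-2}\sin^2\big(\pi(Kz-\theta)\big),\qquad g=\sin^2\pi\theta+\sin^2\pi z .
\]
The corresponding $\bb$ and $V$ are bounded in $C^2$. The curve $\zeta(\theta)=\theta/K$ satisfies
\eqref{separation} with $\lambda=K^{-2}$. Moreover $y_*=0$, $g(0)=0$, $g\ge|y|^2$ and
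$W\ge\varrho^2$. The closed orbit $\tau\mapsto(\tau,\tau/K)$ shows that $U(K^3,0)=0$. By
\eqref{Uformula} and Lemma~\ref{phase}, with $Z=1/K$, $\omega=1$ and $N=K^2$,
\[
U(K^3+K/2,\,0)\ge\frac1{CK}.
\]
This is \eqref{goal} with $Q=2K/C$.
\end{proof}

\subsection{Three or more fast variables}

The strands of the orbit above lie on a circle, which limits $\lambda$ to the order $K^{-2}$. With
one more dimension they can be arranged along a snowflake, and $\lambda$ can be almost as large as
$K^{-1}$. There is also room for infinitely many such orbits in the same torus.

\begin{theorem}\label{three}
Let $d_2\ge3$.
\begin{itemize}
\item[($i$)] There are $\bb$ and $V$ of class $C^2$ for which \eqref{goal} and \eqref{quotient} hold
along sequences $s_j\to\infty$, $s_j'$, $y_j$, with $Q_j\ge s_j^{1/2-o(1)}$. For this single
Hamiltonian, \eqref{stab} fails at $t=1$ for every $\alpha>1/2$.
\item[($ii$)] There are $\bb$ and $V$ of class $C^\infty$ for which the same holds with
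$Q_j\to\infty$. For this Hamiltonian, \eqref{stab} fails at $t=1$ for $\alpha=1$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a long orbit.} Fix $D\in(1,2)$ and a ball $B_{4\rho}(z_0)\subset\T^{d-1}$ with
$\rho<1/16$. In the first two steps, constants may depend on $D$ and $\rho$, but not on the large even
integer $K$. Set $r=K^{-1/D}$. Since $d-1\ge2$, Lemma~\ref{koch} provides a closed curve
$\Phi:\T\to B_\rho(z_0)$ with $|\Phi(a)-\Phi(a')|\asymp|a-a'|^{1/D}$, where $\asymp$ means equality up
to bounded factors.

Let $\zeta$ be the convolution of $\theta\mapsto\Phi(\theta/K)$ with a mollifier supported in
$[-\sigma,\sigma]$. Then $\zeta$ takes values in $B_\rho(z_0)$, and
$|\zeta(\theta)-\Phi(\theta/K)|\le C\sigma^{1/D}r$. If $\sigma$ is small enough, independently of $K$,
there is $c_0>0$ such that
\[
|\zeta(\theta+i)-\zeta(\theta)|\ge c_0r\|i\|^{1/D}\quad(i\in\Z),
\qquad|\zeta^{(l)}|\le C_lr\quad(l\ge1).
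\]
As $D<2$, \eqref{separation} holds with $\lambda=c_0^2r^2$. Let
$\Gamma=\{(\theta,\zeta(\theta)):\theta\in\R\}\subset\T^d$.

\emph{Step 2: a building block bounded in $C^2$.} Let $\chi\in C_c^\infty(B_{c_0/2}(0);[0,1])$ be equal
to one near the origin. The functions $\chi_i=\chi\big((z-\zeta(\theta+i))/r\big)$, $i\in\Z/K\Z$, have
disjoint supports. Define
\[
f(\theta,z)=\sum_i\chi_i\,\zeta'(\theta+i)\cdot(z-\zeta(\theta+i)),\qquad Z=\partial_zf .
\]
The function $f$ is smooth on $\T^d$, is supported in $\T\times B_{2\rho}(z_0)$ for large $K$, and
vanishes on $\Gamma$. It satisfies
\begin{equation}\label{fbounds}
|\partial_\theta^l\partial_z^nf|\le C_{l,n}\,r^{2-n}.
\end{equation}
In particular, $Z$ satisfies the hypotheses of Lemma~\ref{phase} with $A$ independent of $K$.

Let $\mathsf d$ be a regularized distance from $\Gamma$, that is, a function which is smooth off
$\Gamma$ and satisfies there $\mathsf d\asymp\dist(\cdot,\Gamma)$ and
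$|\nabla^l\mathsf d|\le C_l\mathsf d^{1-l}$, with constants independent of $\Gamma$. Its existence is
\cite[Chapter~VI, Theorem~2]{St}, transferred to the torus by a partition of unity. Since $\zeta'$ is
bounded, $\mathsf d\asymp\varrho$. Put
\[
W_0=\sum_i\chi_i\,|z-\zeta(\theta+i)|^2+\Big(1-\sum_i\chi_i\Big)\mathsf d^2 .
\]
Then $W_0$ is smooth and $W_0\asymp\varrho^2$. It is bounded in $C^2$, because $\nabla^l\chi_i$ is
$O(r^{-l})$ and is supported where $\varrho\le Cr$.

Take $\psi\in C_c^\infty(B_{4\rho}(z_0);[0,1])$ with $\psi(z)=1$ for $|z-z_0|\le3\rho$, and set
\[
X=(\psi,Z),\qquad W=\psi W_0,\qquad
g=\psi\,\big(\sin^2\pi\theta+|z-\zeta(0)|^2+\|f\|_\infty\big)-f .
\]
These functions are supported in $\T\times B_{4\rho}(z_0)$, and
\begin{equation}\label{gprop}
g\ge0,\qquad g\ge|y-y_*|^2\ \text{ for }|z-z_0|\le3\rho,\qquad g(y_*)=\|f\|_\infty\le Cr^2 .
\end{equation}
The field $Z$ is not bounded in $C^2$. However, it cancels in $\bb$ and enters $V$ only through its
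square:
\[
\bb=(\psi-\partial_\theta f,\,0)+\nabla(g+f),\qquad
V=\tfrac12\psi^2+\tfrac12|\partial_zf|^2+\psi W_0 .
\]
By \eqref{fbounds}, $\|\bb\|_{C^2}+\|V\|_{C^2}+\|g\|_{C^1}\le C(D,\rho)$ for all large $K$.

\emph{Step 3: proof of ($i$).} Choose disjoint balls $B_{4\rho_j}(z_j)\subset\T^{d-1}$ and exponents
$D_j\uparrow2$. Next choose $\kappa_j\in(0,1]$ with $\kappa_jC(D_j,\rho_j)\le2^{-j}$. The integers
$K_j$ will be chosen last. Let $X_j,W_j,g_j$ be the corresponding blocks, with base points $y_j$, and
take in \eqref{form}
\[
X=\sum_j\kappa_jX_j,\qquad W=\sum_j\kappa_j^2W_j,\qquad g=\sum_j\kappa_jg_j .
\]
The supports are disjoint, so $\bb=\sum_j\kappa_j\bb_j$ and $V=\sum_j\kappa_j^2V_j$. Both series
converge in $C^2$, and $g\in C^1$.

Fix $j$ and drop it from the notation. Constants may now depend on $D_j$ and $\rho_j$, but on none of
the integers $K_1,K_2,\dots$ Let
\[
N=\lceil r^{-2}\rceil,\qquad s=NK/\kappa,\qquad s'=(NK+K/2)/\kappa .
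\]
The curve $\tau\mapsto(\kappa\tau,\zeta(\kappa\tau))$ is a closed orbit of $X$, of period $K/\kappa$,
on which $W=0$. Thus $U(s,y_*)\le0$.

Now consider a curve $\gamma=(\theta,z)$ on $[0,s']$ which ends at $y_*$. Suppose first that it stays
in $\{|z-z_0|\le3\rho\}$. After the change of time $\tau\mapsto\kappa\tau$, \eqref{gprop} shows that
its cost in \eqref{Uformula} is at least $\kappa\J/C$, with $\J$ as in Lemma~\ref{phase} and
$\omega=1$. Otherwise, the curve crosses the shell $\{2\rho\le|z-z_0|\le3\rho\}$. There
$W\ge\kappa^2/C$ and $X$ has no component in the direction $z-z_0$. So the crossing costs at least
\[
\int\sqrt{2W(\gamma)}\,\Big|\frac{d}{d\tau}|z-z_0|\Big|\,d\tau\ge\frac\kappa C ,
\]
and all the other contributions to \eqref{Uformula} are nonnegative. Since $Kr^2\le1$, we conclude
that, for large $K$,
\begin{equation}\label{lower}
U(s',y_*)\ge\frac\kappa C\min\Big\{1,\frac KN,\lambda K\Big\}-C\kappa r^2\ge\frac{\kappa K}{C'N}.
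\end{equation}
As $(s'-s)/s=1/(2N)$, this is \eqref{goal} with $Q=2\kappa K/C'$. Finally,
$s\le2K^{1+2/D}/\kappa$. So, taking $K_j$ large enough, we get $s_j\ge j$ and
\[
Q_j\ge s_j^{\frac{D_j}{D_j+2}-\frac1j}.
\]
The exponent tends to $1/2$, which proves ($i$).

\emph{Step 4: proof of ($ii$).} We replace the snowflake by a circle:
\[
\zeta(\theta)=z_0+\tfrac\rho2\big(\cos\tfrac{2\pi\theta}K,\ \sin\tfrac{2\pi\theta}K,\ 0,\dots,0\big),
\qquad Z=\tfrac{2\pi}K\,\psi(z)\,\Omega(z-z_0),\qquad f=0,
\]
where $\Omega$ generates the rotations in the first two coordinates of $z$. The conclusions of Step~1
hold with $D=1$, and $Z$ satisfies the hypotheses of Lemma~\ref{phase} uniformly in $K$. Define $X$,
$W_0$ and $g$ as in Step~2. In the $j$-th block take $W=\omega\psi W_0$, with $\omega\in(0,1]$ so
small that $\|W\|_{C^j}\le1$. Then $\bb_j$, $V_j$ and $g_j$ are bounded in $C^j$ independently of
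$K_j$. Hence the numbers $\kappa_j$ can be fixed, before the $K_j$, so that the series of Step~3
converge in every $C^l$.

The field $Z$ has no radial component, and $g(y_*)=0$. So, for any integer $N\ge1$, the argument of
Step~3 gives $U(s,y_*)\le0$ and, in place of \eqref{lower},
\[
U(s',y_*)\ge\frac\kappa C\min\Big\{\sqrt\omega,\ \frac KN,\ \omega\lambda K\Big\},
\]
with $C$ independent of $K$, $N$ and $\omega$. If $N$ is large enough, the minimum equals $K/N$, and
\eqref{goal} holds with $Q=2\kappa K/C$. It remains to choose $K_j\ge j$ so large that $Q_j\ge j$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[($i$)] In all these examples $|u^\eps|\le C\eps$ for $\eps\le t$, by \eqref{linear}. Since
$u_0=0$, the loss of stability is not caused by any dependence of the initial datum on $y$.
\item[($ii$)] Three points are not decided here: whether a single Hamiltonian attains the exponent
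$2/3$ when $d_2=2$; the best exponent for non-separated Hamiltonians when $d_2\le2$; and the best
exponent for a fixed $C^\infty$ Hamiltonian.
\end{itemize}
\end{remark}

\section{Application to large time behavior}\label{sec:app}

Let $G$ be a Hamiltonian on $\T^d\times\R^d$ whose Lagrangian satisfies Assumption~\ref{ass}($ii$),
and let $c$ be its critical value. For $U_0\in C(\T^d)$ consider
\begin{equation}\label{long}
\begin{cases}
\partial_sU+G(y,\partial_yU)=0,&(s,y)\in(0,\infty)\times\T^d,\\
U(0,y)=U_0(y),&y\in\T^d .
\end{cases}
\end{equation}
The following estimate requires no information on the Aubry set.

\begin{theorem}
There is a structural constant $C$ such that, for every $U_0\in C(\T^d)$, every $y\in\T^d$ and almost
every $s\ge1$, the solution of \eqref{long} satisfies
\[
|\partial_sU(s,y)+c|\le
\begin{cases}
C\,s^{-1},&d=1,\\
C\,s^{-2/3},&d=2,\\
C\,s^{-1/2},&d\ge3 .
\end{cases}
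\]
None of the exponents can be improved with a structural constant. For $d=1$ and for $d\ge3$, they
cannot be improved even if $C$ is allowed to depend on $G$ and $U_0$.
\end{theorem}

\begin{proof}
We have $U(s,y)=\min_{y'}\{U_0(y')+h_s(y',y)\}$. Let $E$ be the energy of a minimizer for $U(s,y)$,
with $s\ge1$. By \eqref{rescale}, for $|s'-s|\le s/2$,
\[
U(s',y)-U(s,y)\le-E(s'-s)+C(s'-s)^2/s .
\]
Since $E$ is bounded, $U(\cdot,y)$ is locally Lipschitz on $[1,\infty)$, and $\partial_sU(s,y)=-E$
wherever the derivative exists. The estimate follows from Theorem~\ref{sep}($i$).

In the examples of Section~\ref{sec:opt} we have $c=0$ and $U_0=0$. By \eqref{goal}, the mean value
of $\partial_sU(\cdot,y)$ over $[s,s']\subset[s,2s]$ is at least $Q/s$. The optimality statements
therefore follow from the one-dimensional example after \eqref{Uformula}, from Theorem~\ref{two}, and
from Theorem~\ref{three}($i$).
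\end{proof}

\appendix
\section{Auxiliary results}\label{app}

Both lemmas are classical. We include the proofs to make the dependence of the constants explicit.

\begin{lemma}[A priori bounds]\label{apriori}
Let Assumption~\ref{ass} hold and let $s=t/\eps\ge1$. Along any minimizer of \eqref{value}, the
quantities $\dot\xi$, $\dot\gamma$, $p$, $q$ and $E$ are bounded in terms of $\Lip(u_0)$ and the
structural constants. If $\gamma$ minimizes the $\ell$-action on $[0,s]$ with fixed endpoints, then
$\dot\gamma$, $\ddot\gamma$, $q$ and $E$ are bounded by a structural constant.
\end{lemma}

\begin{proof}
Compare the minimizer with the curve which keeps $\xi\equiv\xi(s)$ and joins $\gamma(0)$ to
$\gamma(s)$ along a shortest geodesic, at constant speed. This gives
\[
\int_0^sL\,d\tau\le\Lip(u_0)\int_0^s|\dot\xi|\,d\tau+Cs .
\]
By superlinearity, $|(\dot\xi,\dot\gamma)|\le C$ at some time, and so $|E|\le C$. Since
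$E=H\ge|(p,q)|-A_1$ along the whole curve, the momenta are bounded. By convexity,
$L\le A_1+p\cdot\dot\xi+q\cdot\dot\gamma$, and superlinearity now bounds the velocities at all times.
The same argument, without $\xi$ and $u_0$, applies to $\ell$. The bound on $\ddot\gamma$ then comes
from the Euler-Lagrange equation and the lower bound on $\partial_w^2\ell$.
\end{proof}

\begin{lemma}[Von Koch curves]\label{koch}
For every $D\in(1,2)$ there are $\Phi:\T\to\R^2$ and $C\ge1$ such that
\[
C^{-1}|a-a'|^{1/D}\le|\Phi(a)-\Phi(a')|\le C|a-a'|^{1/D},\qquad a,a'\in\T .
\]
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. Let $P$ be the point of the upper half-plane with
$\operatorname{Re}P=1/2$ and $|P|=2^{-1/D}$, and let $\mathcal T$ be the closed triangle with vertices
$0,1,P$. The similarities $F_0(z)=P\bar z$ and $F_1(z)=P+(1-P)\bar z$ have ratio $2^{-1/D}$. They map
$\mathcal T$ onto the triangles with vertices $0,P,|P|^2$ and $P,1,1-|P|^2$. Since $|P|^2<1/2$, these
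triangles lie in $\mathcal T$ and meet only at $P$. Hence
\begin{equation}\label{cone}
|z-z'|\asymp|z-P|+|z'-P|\qquad\text{for }z\in F_0(\mathcal T),\ z'\in F_1(\mathcal T).
\end{equation}
By the contraction principle, there is a continuous $\Psi:[0,1]\to\mathcal T$ with $\Psi(0)=0$ and
$\Psi(1)=1$, such that $\Psi(a)=F_0(\Psi(2a))$ for $a\le\frac12$ and $\Psi(a)=F_1(\Psi(2a-1))$ for
$a\ge\frac12$.

On $[\frac12,1]$ we have $\frac12\le|\Psi|\le1$. By self-similarity, $|\Psi(a)|\asymp a^{1/D}$, and
likewise $|1-\Psi(a)|\asymp(1-a)^{1/D}$. Together with \eqref{cone}, this gives
$|\Psi(a)-\Psi(a')|\asymp|a-a'|^{1/D}$ when $a\le\frac12\le a'$. Any other pair is reduced to this case
by rescaling the smallest dyadic interval which contains it.

Finally, place three copies of $\Psi$ on the sides of an equilateral triangle, pointing outward. Any
two of the corresponding copies of $\mathcal T$ meet only at a common vertex, so the analogue of
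\eqref{cone} holds for them. The concatenation of the three arcs is the required curve.
\end{proof}

\end{document}
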